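# Robust PAC Learning of Automatic Classes of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan call an automatic class of languages robustly learnable if all its translations are learnable. They treated learning from texts and from queries. This paper asks what translations do to learning from random examples. We prove that the largest VC dimension of a translation recognised by a $q$-state automaton is bounded, of order $\log q$, or eventually infinite, and we identify the classes for which each case occurs. It follows that all translations are PAC learnable iff the class avoids one pattern, called a sliding antichain. This condition is decidable and, unlike the earlier characterisations, is not determined by the inclusion order of the class. By contrast, it is undecidable whether some translation is PAC learnable.

**Keywords.** PAC learning, VC dimension, robust learning, translations, automatic structures.

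## 1 Introduction

A class of languages may be easy to learn because of the way its members relate to each other, or merely because of the way the data are written. Robust learning separates the two by requiring learnability to survive a change of representation. Jain, Martin and Stephan [12] made this precise for automatic classes, whose membership relation is recognised by a finite automaton. A translation replaces the languages of such a class by new ones, in a first-order definable way, and keeps exactly the same inclusions. For many criteria of learning from texts and queries, they determined when every translation is learnable. For several, they also determined when some translation is.

We ask both questions for probably approximately correct (PAC) learning. Here the number of examples needed is governed by the VC dimension, which a translation can change drastically. The singletons $\{0^n\}$ have VC dimension 1. They translate into the languages $\{0,1\}^n1\{0,1\}^*$, which have infinite VC dimension. On the other hand, a bound on the size of antichains bounds the VC dimension of every translation. One might guess that such a bound is also necessary.

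The guess is wrong. What matters is whether large antichains can be produced by sliding one block along an otherwise periodic index. If they can, some translation has infinite VC dimension. If they cannot, every translation recognised with $q$ states has VC dimension $O(\log q)$. The proof rests on a structure theorem: in the second case, every finite set of indices has a polynomially large subset that can be cut into boundedly many linearly ordered pieces. For the question about some translation, we show that no decidable characterisation exists.

The closest work on VC dimension concerns fixed representations. Benedikt, Libkin, Schwentick and Segoufin [4] exhibited string structures in which every definable family has finite VC dimension. Benedikt and Mansutti [5] showed that automatic families of finite VC dimension admit fitting of samples in polynomial time. Mestel [14] studied antichains of regular languages under lexicographic orders. Bergsträßer, Ganardi, Lin and Zetzsche [6] detected infinite cliques in automatic graphs through patterns in the automaton. Sliding antichains are patterns in the same spirit, but they can occur when all antichains are finite.

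Our undecidability proof uses disambiguation of partial concept classes, introduced by Alon, Hanneke, Holzman and Moran [1]. That disambiguation can force infinite VC dimension is known [1, 9, 10]. We need a version which can be built from any accepting computation. Reachability between configurations has been used for other separation and homomorphism problems on automatic structures [2, 11].

Sections 2 and 3 give the definitions, and Section 4 lists the results. Section 5 proves the lower bounds, Section 6 the structure theorem, and Section 7 the characterisation. Section 8 deals with the existence of a learnable translation.

## 2 Automatic classes and translations

The convolution $v\otimes w$ writes two strings on parallel tracks, filling up the shorter with a symbol $\star$. Longer tuples are treated likewise. A relation is *automatic* if the convolutions of its tuples form a regular set. We write $<_{ll}$ for the length-lexicographic order.

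**Fact 1 (see Khoussainov and Nerode [13]).** A relation with a first-order definition from automatic relations is effectively automatic. In particular, first-order sentences about given automatic relations are decidable.

An *automatic class* is a repetition-free family $\mathbf I=(L_i)_{i\in I}$ of languages over a finite alphabet $\Sigma$, where $I\subseteq\Sigma^*$ is regular and $\{(i,y):i\in I,\ y\in L_i\}$ is automatic. Its *inclusion order* is given by $i\le j$ iff $L_i\subseteq L_j$. Its *width* is the supremum of the sizes of its finite antichains.

**Definition 2 (Jain, Martin and Stephan [12]).** A *translator* for $\mathbf I$ is an operator $L\mapsto\Phi\langle L\rangle$, first-order defined from a predicate for $L$ and fixed automatic relations, such that:

- $L\subseteq L'$ implies $\Phi\langle L\rangle\subseteq\Phi\langle L'\rangle$, for arbitrary languages;
- $L_i\not\subseteq L_j$ implies $\Phi\langle L_i\rangle\not\subseteq\Phi\langle L_j\rangle$, for $i,j\in I$.

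The family $(\Phi\langle L_i\rangle)_{i\in I}$ is a *translation* of $\mathbf I$. The translator and the translation are *text-preserving* if $\Phi\langle L\rangle$ is always the union of the sets $\Phi\langle F\rangle$ with $F\subseteq L$ finite.

As in [12], tuples of strings may serve as data, so a translation may use any finite alphabet. By Fact 1, a translation is an automatic class with the same indices and the same inclusion order as $\mathbf I$. Conversely, every such class $(H_i)_{i\in I}$ is a translation, by means of $\Phi\langle L\rangle=\bigcup\{H_k:L_k\subseteq L\}$.

Put $\Gamma=\Sigma\cup\{\star\}$. A *padded index* is a member of $I\{\star\}^*$, and stands for the index obtained by deleting the padding. Thus $\le$ partially orders the padded indices of each length.

## 3 Samples and learnability

A PAC learner receives examples drawn independently from an unknown distribution and labelled according to an unknown member of the class. From a number of examples depending only on $\epsilon$ and $\delta$, it must produce, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$.

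A family *shatters* a finite set $F$ if every subset of $F$ is the trace on $F$ of one of its members. Its *VC dimension* is the supremum of the sizes of shattered sets.

**Fact 3 (Blumer, Ehrenfeucht, Haussler and Warmuth [7]).** A countable class of languages is PAC learnable iff its VC dimension $d$ is finite. Any learner that outputs a member consistent with the sample then succeeds with $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.

For an automatic class, such a member can be computed from the automaton and the sample. Requiring learners to be recursive therefore changes nothing.

**Definition 4.** Let $\mathrm{vc}_{\mathbf I}(q)$ be the supremum of the VC dimensions of those translations $(H_i)_{i\in I}$ for which $\{i\otimes y:y\in H_i\}$ is recognised by a nondeterministic automaton with at most $q$ states.

**Definition 5.** A *sliding antichain* of $\mathbf I$ is a tuple $(u,a,b,c,t)$ of strings over $\Gamma$, with $|a|=|b|=|c|>0$, such that for every $n\ge1$ the strings
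$$u\,a^r\,b\,c^{\,n-r}\,t\qquad(0\le r\le n)$$
are pairwise incomparable padded indices.

Nothing is required of two strings that belong to different values of $n$.

## 4 Overview of the main results

The first group of results concerns all translations.

- Theorem 15 shows that $\mathrm{vc}_{\mathbf I}(q)$ is bounded for classes of finite width, eventually infinite for classes with a sliding antichain, and $\Theta(\log q)$ for all other classes.
- Corollary 16 characterises robust PAC learnability, for arbitrary and for text-preserving translations.
- Theorem 17 shows that the characterisation is decidable.

The second group concerns the existence of a learnable translation.

- Theorem 19 ties this question to the outcome of a computation.
- Corollary 20 deduces that it is undecidable, and that recursive changes of representation can succeed where all translations fail.

## 5 Antichains and shattering

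We begin with two classes that differ only by a renaming of data.

**Example 6.** Let $\mathbf U$ assign to the index $0^m\otimes0^n$ the language
$$\{0^r:1\le r\le m\}\cup\{1^r:1\le r\le n\}.$$
For binary strings $v,w$, let $\mathbf B$ assign to $v\otimes w$ the language
$$\{0z:z<_{ll}v\}\cup\{1z:z<_{ll}w\}.$$
A computable renaming of data turns $\mathbf U$ into $\mathbf B$. Both inclusion orders are isomorphic to the product order on $\mathbb N^2$, which has infinite width but no infinite antichain.

The class $\mathbf B$ has a sliding antichain: take $u,t$ empty, $a=(0,1)$ and $b=c=(1,0)$. As $r$ grows, the first track decreases and the second increases.

The class $\mathbf U$ has none. If $uabct$ is a padded index and $|a|=|c|$, then on each track $a$ has at least as many zeros as $c$. Hence both coordinates of $ua^rbc^{n-r}t$ are nondecreasing in $r$.

**Theorem 7.** *Let $\mathbf I$ be an automatic class.*

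1. *If $\mathbf I$ has a sliding antichain, then some text-preserving translation has infinite VC dimension.*
2. *If $\mathbf I$ has infinite width, then for each $d$ some text-preserving translation with $O(2^d)$ states has VC dimension at least $d$.*

**Proof.** Consider an automatic relation "$y$ names $k$" between nonempty strings $y$ over a new alphabet and indices $k$. Define
$$\Phi\langle L\rangle=(L\cap\Sigma^*)\cup\{y: y\text{ names some }k\text{ with }L_k\cap\Sigma^{\le|y|}\subseteq L\}.$$
This is a text-preserving translator, since its first term preserves noninclusions.

Let $A=\{i_T:T\subseteq\{1,\dots,d\}\}$ be an antichain of size $2^d$. Suppose that $y$ names only members of $A$, and that every noninclusion within $A$ has a witness of length at most $|y|$. For $i\in A$, we then have $y\in\Phi\langle L_i\rangle$ iff $y$ names $i$. So if $y_1,\dots,y_d$ are long enough and $y_j$ names exactly $\{i_T:j\in T\}$, the translation shatters $\{y_1,\dots,y_d\}$.

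For 1, take new letters $\mathtt p,\mathtt f,\mathtt g$. For $n\ge1$, $\ell\ge|t|$ and $e_0,\dots,e_n\in\{\mathtt f,\mathtt g\}$, let
$$\mathtt p^{|u|}e_0^{|a|}\cdots e_n^{|a|}\mathtt p^{\ell}$$
name the indices $ua^rbc^{n-r}t$ with $e_r=\mathtt g$. This single automatic relation supplies suitable $y_j$ for every $d$.

For 2, use a new copy of the alphabet $\Gamma^{2^d}$, and let $y$ name those of its tracks that are padded indices. Each nonempty set of at most $2^d$ indices is named by arbitrarily long strings. To recognise the second term of $\Phi\langle L_i\rangle$, an automaton guesses a track $k$. It then runs one fixed automaton, which checks that $k$ is a padded index and $L_k\cap\Sigma^{\le|k|}\subseteq L_i$. This takes $O(2^d)$ states. $\square$

## 6 Classes without sliding antichains

Throughout this section, $\mathbf I$ is an automatic class with no sliding antichain. All constants depend only on $\mathbf I$.

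Fix a homomorphism $h$ from $(\Gamma\times\Gamma)^*$ to a finite monoid $M$ that recognises both $\le$ and $\ge$ on padded indices of equal length. For $|v|=|w|$, write $h(v,w)$ for $h(v\otimes w)$, and write $h(v)$ for $h(v,v)$. The value $h(v)$ determines whether $v$ is a padded index. Put $\omega=2|M|!$. Then
$$z^{\omega-1}=z^{2\omega-1}\qquad\text{for all }z\in M,\tag{1}$$
and in particular $z^\omega$ is idempotent.

**Definition 8.** A *context* is a pair $(h(u),h(t))$ such that $ut$ is a padded index. A *path* from the context $(\alpha,\beta)$ to the context $(\alpha',\beta')$ is a string $v$, taken together with these two ends, such that
$$\alpha h(v)=\alpha'\quad\text{and}\quad\beta=h(v)\beta'.$$
A *loop* is a path with equal ends. Paths are *parallel* if they have the same ends and the same length. Two contexts lie in the same *component* if there are paths between them in both directions.

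Paths with matching ends can be concatenated. If $v=v'v''$ is a path as above, its context at position $|v'|$ is $(\alpha h(v'),h(v'')\beta')$. The *piece* $v[s,s']$ between positions $s$ and $s'$ is thus again a path. A padded index $x$ is a path from $(1,h(x))$ to $(h(x),1)$.

Let $v,w$ be parallel paths from $(\alpha,\beta)$ to $(\alpha',\beta')$, and choose $u,t$ with $h(u)=\alpha$ and $h(t)=\beta'$. Since $h(uvt)=h(uwt)=\alpha\beta$, both strings are padded indices. Define $v\le w$ iff $uvt\le uwt$. This is a partial order, and the outcome of the comparison is determined by
$$\alpha\,h(v,w)\,\beta'.$$
Consequently, *adding or removing a common initial or final path does not change a comparison*. We use this freely.

**Lemma 9.** *Let $a$ be a loop at $\kappa$, $b$ a path from $\kappa$ to $\kappa'$, and $c$ a loop at $\kappa'$, all of the same length. Then $bc^\omega$ and $a^\omega b$ are comparable.*

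**Proof.** By (1), the value
$$h(bc^{k\omega},a^{k\omega}b)=h(b,a)\,h(c,a)^{k\omega-1}\,h(c,b)$$
is the same for all $k\ge1$. If the lemma failed, all these pairs would be incomparable. With $u,t$ chosen as above, $(u,a^\omega,bc^{\omega-1},c^\omega,t)$ would be a sliding antichain. $\square$

**Lemma 10.** *There is a constant $W$ such that among any $W$ parallel paths whose ends lie in one component, two are comparable.*

**Proof.** Suppose that there are arbitrarily large antichains of such paths. Appending a common return path turns them into loops. By Ramsey's theorem, there are pairwise incomparable loops $v_0,\dots,v_\omega$ such that $h(v_i,v_j)$ depends only on the sign of $j-i$. Replace each $v_i$ by $v_0^\omega v_iv_0^{\omega-1}$. By (1), the common value $h(v_i)$ now acts as a two-sided identity on all the values $h(v_j,v_k)$.

Write $(i_1,\dots,i_n)$ for $v_{i_1}\cdots v_{i_n}$. The comparison of two tuples of equal length depends only on the sequence of nonzero signs of their coordinatewise differences.

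Lemma 9 with $a=b=v_0$ and $c=v_1$ shows that the $\omega$-tuples $(0,\dots,0)$ and $(1,\dots,1)$ are comparable. Reversing the numbering of the $v_i$ if necessary, assume that $(0,\dots,0)\le(1,\dots,1)$.

Lemma 9 with $a=c=v_0$ and $b=v_1$ shows that $(0,1)$ and $(1,0)$ are comparable. If $(0,1)\le(1,0)$, then moving one unit from an entry to an earlier entry increases a tuple. Hence $(1,\dots,1)\le(\omega,0,\dots,0)$. Otherwise, moving units to later entries gives $(1,\dots,1)\le(0,\dots,0,\omega)$. In both cases transitivity yields $v_0\le v_\omega$, a contradiction. $\square$

Paths that change component at different positions are harder to control. The next lemma excludes a configuration in which a sliding block and a later difference together cause incomparability.

**Lemma 11.** *There is a constant $N$ for which the following situation is impossible. There are contexts $\kappa=(\alpha,\beta)$ and $\kappa'=(\alpha',\beta')$, a loop $a$ at $\kappa$, a path $b$ from $\kappa$ to $\kappa'$, and loops $c,o,e_1,\dots,e_N$ at $\kappa'$, all of the same length, and there are $\mu,\theta\in M$, such that:*

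- (a) *$\alpha h(b,a)=\mu=\mu h(c,a)$ and $\mu h(c,b)=\theta$;*
- (b) *$\theta h(o,c)=\theta=\theta h(o,e_k)$ for all $k$;*
- (c) *for $k<l$, the element $\theta h(e_k,e_l)\beta'$ is the $h$-value of an incomparable pair of padded indices.*

**Proof.** Suppose that the situation occurs with $N$ large. By Ramsey's theorem, we can retain $\max(W,4)$ of the $e_k$ so that $h(e_k,c)$ is independent of $k$ and, for fixed $\rho,\bar\rho\in M$,
$$h(e_k,e_l)=\rho,\qquad h(e_l,e_k)=\bar\rho\qquad(k<l).$$
Put $p_k=e_kc^{\omega-1}$ and $s=c^\omega$. The value $\gamma=h(p_k,s)$ is independent of $k$, and $\gamma h(s)=\gamma$ by (1).

Consider the loops $p_1^{\omega(W-k)}s^{\omega k}e_k$ for $1\le k\le W$. For $k<l$, removing the common prefix $p_1^{\omega(W-l)}$ from the $k$-th and $l$-th loops leaves a pair with value $\gamma^\omega\rho$. By Lemma 10, loops $v,v'$ at $\kappa'$ with $h(v,v')=\gamma^\omega\rho$ are therefore comparable. Call the value *upward* if it gives $v\le v'$, and *downward* if it gives $v\ge v'$. Replacing the final $e_k$ by $e_{W+1-k}$ shows that $\gamma^\omega\bar\rho$ is also upward or downward.

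*Case 1: both values are upward, or both are downward.* Put
$$x=b\,c\,o^{\omega^2}e_1,\qquad y(v,k)=a\,b\,v^\omega e_k\quad(v\in\{p_1,s\},\ k\in\{1,2\}).$$
By (a) and (b), $\alpha h(x,y(v,k))\beta'=\theta h(e_1,e_k)\beta'$. By (c), $x$ is incomparable with both paths $y(v,2)$.

For $k=1$, the value is $\theta\beta'$. By (a), this equals $\alpha h(bc^\omega,a^\omega b)\beta'$. Lemma 9 therefore shows that $x$ is below both paths $y(v,1)$ or above both.

The case assumption gives
$$y(p_1,1)\le y(s,2)\quad\text{and}\quad y(p_1,2)\le y(s,1),$$
or the reverse of both inequalities. So one path $y(v,1)$ is below a path $y(v',2)$, and the other is above such a path. By transitivity, $x$ is comparable with some $y(v',2)$, a contradiction.

*Case 2: one value is upward and the other downward.* Apply Lemma 9 to $a^\omega$, $a^{\omega-2}be_4$ and $c^{\omega-1}e_2$, and remove the common prefix $a^{\omega-2}$. This shows that
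$$x=b\,p_4\,p_2^{\omega-1}e_2\quad\text{and}\quad y=a^{\omega^2}b\,e_4$$
are comparable. For $k\in\{1,3\}$, put $x_k=b\,s^\omega e_k$. After removal of the initial $b$, the pair $(x,x_3)$ has value $\gamma^\omega\rho$ and the pair $(x,x_1)$ has value $\gamma^\omega\bar\rho$. Thus one of $x_1,x_3$ is below $x$ and the other is above it, so one of them is comparable with $y$. But by (a),
$$\alpha h(x_k,y)\beta'=\alpha h(b,a)h(c,a)^{\omega^2-1}h(c,b)h(e_k,e_4)\beta'=\theta h(e_k,e_4)\beta',$$
which contradicts (c). $\square$

We shall find this configuration inside a tree of constant depth. Applying Ramsey's theorem only to that tree is what keeps the losses polynomial.

Let $T_D$ be the tree of binary strings of length at most $D$. A node is *left of* another if neither is a prefix of the other and the first is lexicographically smaller. An *embedding* $f:T_d\to T_D$ sends leaves to leaves and makes $f(\nu)j$ a prefix of $f(\nu j)$ for each inner node $\nu$ and $j\in\{0,1\}$.

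A sequence $(\xi_1,\dots,\xi_n)$ of nodes is a *comb* if the following holds for each $i<n$, where $\eta$ is the longest common prefix of $\xi_{i+1},\dots,\xi_n$: either $\xi_i$ is a leaf left of $\eta$, or $\xi_i1$ is a prefix of $\eta$. Subsequences of combs are combs.

**Fact 12 (from Milliken [15]; see Bodirsky [8] for the form with leaves).** For all $d,n,r$ there is $D$ such that, whenever the combs of $n$ leaves of $T_D$ are coloured with $r$ colours, some embedded copy of $T_d$ has all its combs of $n$ leaves in one colour.

The same holds for combs with any fixed pattern of leaves and inner nodes. To see this, replace each inner $\xi_i$ with $i<n$ by a leaf extending $\xi_i0$. Replace an inner $\xi_n$ by two leaves extending $\xi_n0$ and $\xi_n1$. The result is a comb of leaves, and the inner nodes are recovered as longest common prefixes of consecutive leaves. Embeddings preserve these prefixes.

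**Lemma 13.** *There is a constant $K$ with the following property. Let $n\ge2$ and $m\ge n^K$. Let $x_1,\dots,x_m$ be parallel paths and $t_1<\dots<t_m$ positions in them. Then there are $k<l$ and $n$ subscripts $i$ with $k\le i<l$ for which the pieces $x_i[t_k,t_l]$ are parallel and pairwise comparable.*

**Proof.** Let $N$ be as in Lemma 11. Choose $D$ so large that four successive applications of Fact 12, to combs of at most five leaves with $|M|^2$ colours, leave a copy of $T_{2N+6}$.

Suppose that the conclusion fails, and put $E=|M|^4n$. For each $k<l$, sort the subscripts $k,\dots,l-1$ by the ends of their pieces on $[t_k,t_l]$. Sort them further by height in the order on these pieces, with ties between equal pieces broken by subscript. This gives at most $E$ *classes for $(k,l)$*. Within a class, the pieces are parallel and pairwise incomparable.

*Building the tree.* We assign a set $S_\nu$ of subscripts to each node $\nu$ of $T_D$, and write $k(\nu)=\min S_\nu$. The root receives all subscripts. Visit the nodes depth first, taking right children before left children.

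When an inner node $\nu$ is visited, each node $\nu'$ to its right already has its set, and $k(\nu')>\max S_\nu$. Choose a subset of $S_\nu$ that lies in a single class for $(k(\nu),k(\nu'))$, for all these $\nu'$ at once. It can be taken of size at least $|S_\nu|/E^{2^{D+1}}$. Give its lower half to $\nu0$ and its upper half to $\nu1$. No set becomes empty provided that
$$m\ge\big(2E^{2^{D+1}}\big)^D,$$
and this holds for a sufficiently large constant $K$.

Identify a leaf $\xi$ with the path $x_{k(\xi)}$. Associate with each node $\nu$ the position $t_{k(\nu)}$, and abbreviate $x[t_{k(\nu)},t_{k(\nu')}]$ to $x[\nu,\nu']$. The construction ensures two properties.

- (P1) If $\nu$ is a prefix of $\nu'$ or left of $\nu'$, then the position of $\nu$ is at most that of $\nu'$.
- (P2) If $\nu$ is left of $\nu'$ and $x,y$ are distinct leaves extending $\nu$, then $x[\nu,\nu']$ and $y[\nu,\nu']$ are parallel and incomparable.

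Both properties pass to embedded subtrees.

*Making it homogeneous.* Below, $x,y$ denote leaves and $\nu,\nu'$ inner nodes. By the choice of $D$, we may work in $T_{2N+6}$ and assume that there are $\kappa=(\alpha,\beta)$, $\kappa'=(\alpha',\beta')$, $\mu$ and $\theta$ such that:

- for each comb $(\nu,x)$, the context of $x$ at the position of $\nu$ is $\kappa$;
- for each comb $(x,\nu)$, that context is $\kappa'$;
- for each comb $(\nu,x,\nu',y)$, we have $\alpha h(x[\nu,\nu'],y[\nu,\nu'])=\mu$;
- for each comb $(\nu,x,y,\nu')$, we have $\alpha h(x[\nu,\nu'],y[\nu,\nu'])=\theta$.

*Extracting the configuration.* Let $\nu_0$ be the root, and put
$$\nu_1=1^{N+2},\qquad\nu_2=\nu_110,\qquad\nu_3=\nu_21^{N+1},\qquad\nu_4=\nu_111.$$
Their positions are nondecreasing by (P1). For $1\le k\le N$, choose leaves $O$, $C_k$, $B_k$ and $A$ extending $10$, $1^{k+1}0$, $\nu_21^k0$ and $\nu_41$, respectively. The following sequences are combs:
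$$(\nu_0,O,C_1,\dots,C_N,\nu_1,\nu_2,B_1,\dots,B_N,\nu_3),$$
$$(\nu_0,O,C_1,\dots,C_N,\nu_1,B_k,\nu_4,A)\qquad(1\le k\le N).$$
Every comb used below is a subsequence of one of them. Define
$$a=A[\nu_1,\nu_4],\quad b=B_1[\nu_1,\nu_4],\quad c=C_1[\nu_1,\nu_4],\quad o=O[\nu_1,\nu_4],$$
$$e_k=C_k[\nu_1,\nu_3]\,B_k[\nu_3,\nu_4].$$
These paths have equal length and the ends required in Lemma 11.

Put $g_r(x,y)=\alpha h(x[\nu_0,\nu_r],y[\nu_0,\nu_r])$. For $r\le s$,
$$g_r(x,y)\,h(x[\nu_r,\nu_s],y[\nu_r,\nu_s])=g_s(x,y).$$
The comb $(\nu_1,B_1,\nu_4,A)$ gives $\alpha h(b,a)=\mu$. The rest of (a) follows from
$$g_1(C_1,A)=g_4(C_1,A)=g_1(C_1,B_1)=\mu,\qquad g_4(C_1,B_1)=\theta.$$
Condition (b) follows from
$$g_1(O,C_k)=g_3(O,C_k)=g_4(O,C_k)=g_3(O,B_k)=g_4(O,B_k)=\theta.$$
Finally, let $k<l$. Using first $g_1(C_k,C_l)=g_3(C_k,C_l)=\theta$ and then the comb $(\nu_2,B_k,B_l,\nu_3)$, we get
$$\theta h(e_k,e_l)\beta'=\theta h(B_k[\nu_3,\nu_4],B_l[\nu_3,\nu_4])\beta'=\alpha h(B_k[\nu_2,\nu_4],B_l[\nu_2,\nu_4])\beta'.$$
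The last two pieces lead from $\kappa$ to $\kappa'$. They are incomparable by (P2), as $\nu_2$ is left of $\nu_4$. So (c) holds too, contrary to Lemma 11. $\square$

**Theorem 14.** *There are constants $k$ and $\lambda>0$ with the following property. Every list of $m$ parallel paths of length $\ell$ has a sublist of at least $\lambda m^\lambda$ paths, with positions $0=t_0\le\dots\le t_k=\ell$, such that on each segment $[t_r,t_{r+1}]$ the pieces of the sublist are parallel and pairwise comparable.*

**Proof.** Call a sublist *large* if it satisfies a bound of the stated form for some constant $\lambda>0$. Passing to a large sublist a bounded number of times leaves a large sublist. For lists of bounded length, it suffices to keep one path.

We use induction on the number of contexts reachable from the initial context $\kappa$, which is at most $|M|^2$. If both ends lie in one component, Lemma 10 and Dilworth's theorem give at least $m/W$ pairwise comparable paths, and one segment suffices.

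Otherwise, let $t(x)<\ell$ be the last position at which the context of $x$ is in the component of $\kappa$. One of two cases occurs.

- At least $\sqrt m$ paths share a value $t(x)=t$. A constant fraction of them have identical pieces on $[t,t+1]$.
- At least $\sqrt m$ paths have distinct values $t(x)$. Order them by these values and apply Lemma 13, with these values as positions.

In both cases we obtain a large sublist and a segment $[t,t']$ on which its pieces are parallel and pairwise comparable. Moreover, $t\le t(x)<t'$ for all its paths.

The pieces on $[0,t]$ are parallel and have both ends in one component, so Lemma 10 and Dilworth's theorem apply to them. The pieces on $[t',\ell]$ are parallel and start at a context from which $\kappa$ is unreachable, so the induction hypothesis applies to them. Making these two further selections proves the theorem. $\square$

## 7 General characterisation

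**Theorem 15.** *Let $\mathbf I$ be an automatic class.*

1. *If $\mathbf I$ has finite width, then $\mathrm{vc}_{\mathbf I}$ is bounded.*
2. *If $\mathbf I$ has infinite width and no sliding antichain, then $\mathrm{vc}_{\mathbf I}(q)=\Theta(\log q)$.*
3. *If $\mathbf I$ has a sliding antichain, then $\mathrm{vc}_{\mathbf I}(q)=\infty$ for all sufficiently large $q$.*

*The same holds when only text-preserving translations are counted.*

**Proof.** If a translation shatters $d$ strings, then members having the $d$ singletons as traces form an antichain. This proves 1. Theorem 7 gives 3 and the lower bound in 2.

For the upper bound, suppose that $\mathbf I$ has no sliding antichain. Let a translation $(H_i)_{i\in I}$ with $q$ states shatter $y_1,\dots,y_d$. Choose $2^d$ indices with distinct traces, and pad them and the $y_j$ to a common length. One additional state lets the automaton read trailing pairs $(\star,\star)$.

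At least $2^d/|M|$ of these indices are parallel paths. Theorem 14 gives a subset $G$ and $k$ segments, on each of which the pieces of $G$ form a chain. After decreasing the constant $\lambda$, we have $|G|\ge\lambda2^{\lambda d}$.

Fix $j$ and a sequence $\sigma$ of states, one for each of the $k-1$ inner cut positions. Let $G(j,\sigma)$ consist of those $x\in G$ for which $x\otimes y_j$ has an accepting run through $\sigma$. If this set is nonempty, take on each segment the least piece of any of its members. Concatenate these pieces to form $z(j,\sigma)$.

The contexts agree at the cuts, so $z(j,\sigma)$ is a padded index. The states also agree, so the corresponding parts of the runs combine to an accepting run. Thus $y_j\in H_{z(j,\sigma)}$.

We claim that for $x\in G$,
$$y_j\in H_x\iff\text{for some }\sigma,\text{ each piece of }z(j,\sigma)\text{ is at most the corresponding piece of }x.$$
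From left to right, take $\sigma$ from an accepting run on $x\otimes y_j$. From right to left, replacing the pieces one at a time gives $z(j,\sigma)\le x$, and the translation preserves inclusion.

There are at most $d(q+1)^{k-1}$ strings $z(j,\sigma)$. On one segment, their pieces divide the chain into at most $d(q+1)^{k-1}+1$ intervals. By the claim, the $k$ intervals containing the pieces of $x$ determine the trace of $H_x$. Since the members of $G$ have distinct traces,
$$\lambda2^{\lambda d}\le\big(d(q+1)^{k-1}+1\big)^k.$$
As $k$ and $\lambda$ depend only on $\mathbf I$, it follows that $d=O(\log q)$. $\square$

Together with Fact 3, this gives the characterisation.

**Corollary 16.** *For an automatic class $\mathbf I$, the following are equivalent.*

1. *All translations of $\mathbf I$ are PAC learnable.*
2. *All text-preserving translations of $\mathbf I$ are PAC learnable.*
3. *A single recursive learner, given a $q$-state automaton for any translation, learns that translation from $O((\log q\,\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.*
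4. *$\mathbf I$ has no sliding antichain.*

In Example 6, $\mathbf U$ satisfies these conditions and $\mathbf B$ does not. Robust PAC learnability therefore cannot be read off the isomorphism type of the inclusion order. The conditions of [12] for learning every translation can be, since their length-lexicographic bounds serve only to select finite sets of indices.

**Theorem 17.** *It is decidable whether all translations of an automatic class are PAC learnable. Given a deterministic automaton for incomparability of padded indices of equal length, the decision takes polynomial time.*

**Proof.** Such an automaton can be computed by Fact 1. Let $s_0$ be its initial state. We claim that a sliding antichain exists iff, for some strings $u,a,b,c,t$ with $|a|=|b|=|c|>0$, there is a run
$$s_0\xrightarrow{u\otimes u}s_1\xrightarrow{a\otimes a}s_1\xrightarrow{b\otimes a}s_2\xrightarrow{c\otimes a}s_2\xrightarrow{c\otimes b}s_3\xrightarrow{c\otimes c}s_3\xrightarrow{t\otimes t}s_4$$
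with $s_4$ accepting.

Repeating or omitting the three loops of such a run verifies Definition 5. Conversely, take a sliding antichain and choose $\omega$ satisfying (1) in the transition monoid. Replacing $u,a,b,c$ by $ua^{2\omega}$, $a^{2\omega}$, $a^\omega bc^{\omega-1}$, $c^{2\omega}$ gives such a run.

For each choice of $s_1,\dots,s_4$, the existence of the strings amounts to reachability in the automaton and in a fivefold product of it. $\square$

## 8 Learnability of some translation

A translation can also lower the VC dimension, as the first example of the introduction shows when read backwards. To limit this power we need the following estimate. The distribution in its proof is modelled on the one used for the gap-$\ell_\infty$ communication problem by Bar-Yossef, Jayram, Kumar and Sivakumar [3].

We use two standard bounds [16]. By the Sauer–Shelah lemma, a family of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points. By Massart's lemma, for nonempty $V\subseteq\{0,1\}^n$ and independent uniform signs $\sigma_j$,
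$$\mathbb E\max_{z\in V}\sum_j\sigma_jz_j\le\sqrt{2n\ln|V|}.$$

**Lemma 18.** *Let $m,n\ge1$, and let points $p_x$ and sets $H_y$ be given for $x,y\in\{0,\dots,m\}^n$. Suppose that $p_x\in H_y$ whenever $y-x\in\{0,1\}^n$, and that $p_x\notin H_y$ whenever $x_j=0$ and $y_j=m$ for some $j$. Then the VC dimension $d$ of the family $(H_y)$ satisfies $n\le8m^2d\ln(n+1)$.*

**Proof.** Choose $x\in\{0,\dots,m-1\}^n$ and $b\in\{0,1\}^n$ independently and uniformly. Put $y=x+b$ and $\sigma_j=1-2b_j$. Write $x[j:=k]$ for $x$ with its $j$-th entry replaced by $k$. Let $Z_j$ be the indicator of $p_{x[j:=0]}\in H_y$.

Let $F_j(k)$ be the probability that $p_{x[j:=0]}\in H_{y[j:=k]}$. This event is independent of $(x_j,b_j)$. The assumptions give $F_j(0)=1$ and $F_j(m)=0$. Hence
$$\mathbb E\,\sigma_jZ_j=\frac1{2m}\sum_{k=0}^{m-1}\big(F_j(k)-F_j(k+1)\big)=\frac1{2m}.$$
For fixed $x$, the vector $(Z_1,\dots,Z_n)$ takes at most $(n+1)^d$ values. Massart's lemma, averaged over $x$, gives $n/(2m)\le\sqrt{2nd\ln(n+1)}$. $\square$

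**Theorem 19.** *From a deterministic Turing machine $T$, run on empty input, one can compute an automatic class $\mathbf I_T$ with the following properties.*

1. *If $T$ accepts, then every family of sets with the inclusion order of $\mathbf I_T$ has infinite VC dimension.*
2. *If $T$ does not accept, then some uniformly recursive family with that inclusion order has VC dimension at most $9$.*
3. *If $T$ halts and rejects, then the family in 2 can be taken to be a text-preserving translation of $\mathbf I_T$.*

**Proof.** Assume that $T$ has one one-sided tape and makes at least two steps. A *configuration* is a string with two tracks. One records a tape segment with head and state, and the other holds a clock in $1^*0^*$. Write $v\vdash v'$ if $|v|=|v'|$ and $v'$ results from one step of $T$, with the clock advanced by one. There is no successor if the state is halting or if the head or clock lacks room. Thus $\vdash$ is an automatic partial function. An *initial* configuration has a blank tape, clock zero, and the head on the first cell in the start state.

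A *row* is a nonempty sequence $v_1\#\cdots v_n\#$ of configurations. For rows $x=v_1\#\cdots v_n\#$ and $y=w_1\#\cdots w_n\#$ with separators in the same positions, define:

- $R^+(x,y)$ iff for every $j$, either $v_j=w_j$ or $v_j\vdash w_j$;
- $R^-(x,y)$ iff for some $j$, $v_j$ is initial and $w_j$ is accepting.

Neither relation holds for other pairs. They are automatic, and they are disjoint because $T$ makes at least two steps.

Let $I$ consist of the strings $0x$, $1x$ and $2x$ for rows $x$, and call the first symbol the *level*. The strict inequalities are exactly
$$0x<1y\ \text{ if }R^+(x,y),\qquad 1y<2x\ \text{ if }R^-(x,y),\qquad 0x<2x'\ \text{ if }x\ne x'.$$
Disjointness of $R^+$ and $R^-$ gives transitivity. Put $L_i=\{k\in I:k\le i\}$. This defines an automatic class $\mathbf I_T$ with inclusion order $\le$.

For 1, let $(H_i)_{i\in I}$ have this inclusion order, and choose $p_x\in H_{0x}\setminus H_{2x}$ for each row $x$. Then $R^+(x,y)$ implies $p_x\in H_{1y}$, and $R^-(x,y)$ implies $p_x\notin H_{1y}$. Let $c_0\vdash\dots\vdash c_m$ be the accepting computation, written in sufficient space. Identify $x\in\{0,\dots,m\}^n$ with the row $c_{x_1}\#\cdots c_{x_n}\#$. Lemma 18 applies to the sets $H_{1y}$ for every $n$, so the VC dimension is infinite.

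For 2, let $C$ be the set of configurations that have a common descendant under $\vdash^*$ with an initial configuration. It is recursive, because $\vdash$ preserves length. Since $\vdash$ is a partial function, $v\vdash v'$ implies that $v\in C$ iff $v'\in C$. All initial configurations are in $C$. No accepting one is: having no successor, it would itself be reachable from an initial configuration.

Let $f(x)$ arise from the row $x$ by overwriting each configuration with ones if it is in $C$, and with zeros otherwise. Then $R^+(x,y)$ implies $f(x)=f(y)$, and $R^-(x,y)$ implies $f(x)\ne f(y)$.

For $i\not\le j$, define a set $U_{ij}\subseteq I$. If $(i,j)=(0x,2x)$, put
$$U_{ij}=\{0x\}\cup\{1y:f(y)=f(x)\}\cup\{2x':x'\ne x\}.$$
This set is upward closed by the properties of $f$. For every other pair, let $U_{ij}$ consist of $i$ and all indices of higher level than $i$, except $j$. This set is upward closed as well. Indeed, if $j$ has higher level than $i$, then their levels are consecutive, so $i$ is the only member of lower level than $j$, and $i\not\le j$.

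In all cases $i\in U_{ij}$ and $j\notin U_{ij}$. Consequently, the uniformly recursive family
$$H_k=\{i\otimes j:i\not\le j\text{ and }k\in U_{ij}\}\qquad(k\in I)$$
has inclusion order $\le$.

Fix $d$ data of the form $i\otimes j$. The trace of $H_k$ on them is determined by three things:

- the level of $k$;
- which of the at most $2d$ indices involved equals $k$, if any;
- which of the at most $d$ relevant values $f(x)$ equals the $f$-value of the row of $k$, if any.

Shattering thus requires $2^d\le3(2d+1)(d+1)$, so $d\le9$.

For 3, suppose that $T$ rejects after $m$ steps. A descendant of an initial configuration has clock at most $m$, so any sequence of steps leading to it has length at most $m$. Hence $C$ is first-order definable from $\vdash$ and the set of initial configurations. It is therefore regular, and $f$ and $(H_k)_{k\in I}$ are automatic. The text-preserving translator $\Phi\langle L\rangle=\bigcup\{H_k:k\in L\cap I\}$ maps $L_i$ to $H_i$. $\square$

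**Corollary 20.** *It is undecidable whether an automatic class has a PAC learnable translation, and whether it has a text-preserving one. Moreover, some automatic class has no PAC learnable translation, although a PAC learnable uniformly recursive family has the same inclusion order.*

**Proof.** By Theorem 19, either decision procedure would recursively separate the machines that accept from those that reject. No such separation exists.

Having a PAC learnable translation is a recursively enumerable property. One searches for an automaton and a number $d$, and uses Fact 1 to test that the automaton defines a family with the right inclusion order and VC dimension at most $d$. If the last assertion failed, $\mathbf I_T$ would have this property exactly when $T$ does not accept. But nonacceptance is not recursively enumerable. $\square$

## 9 Conclusion

Translations affect the sample complexity of an automatic class in one of three ways, and sliding antichains mark the point at which PAC learnability can be lost. If all translations are learnable, one learner handles them all, with a number of examples logarithmic in the number of states. Whether every translation is learnable can be decided, while whether some translation is learnable cannot.

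Two quantitative questions are left open. The upper bound in Theorem 15 is independent of the data alphabet, but the matching lower bound uses tuples of growing arity as data. We do not know whether it holds over a fixed alphabet for every class of infinite width. Also, the constant in front of $\log q$ comes from Ramsey arguments, and its true dependence on the automaton for the original class remains to be determined.

## References

1. Noga Alon, Steve Hanneke, Ron Holzman and Shay Moran. A theory of PAC learnability of partial concept classes. *Proceedings of FOCS 2021*, pp. 658–671.
2. Pablo Barceló, Diego Figueira and Rémi Morvan. Separating automatic relations. *Proceedings of MFCS 2023*.
3. Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), pp. 702–732, 2004.
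4. Michael Benedikt, Leonid Libkin, Thomas Schwentick and Luc Segoufin. Definable relations and first-order query languages over strings. *Journal of the ACM*, 50(5), pp. 694–751, 2003.
5. Michael Benedikt and Alessio Mansutti. How (and when) can you fit examples to logic-based hypothesis classes over infinite structures? arXiv:2606.01107, 2026.
6. Pascal Bergsträßer, Moses Ganardi, Anthony W. Lin and Georg Zetzsche. Ramsey quantifiers over automatic structures: complexity and applications to verification. *Proceedings of LICS 2022*.
7. Anselm Blumer, Andrzej Ehrenfeucht, David Haussler and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), pp. 929–965, 1989.
8. Manuel Bodirsky. Ramsey classes: examples and constructions. In *Surveys in Combinatorics 2015*, pp. 1–48. Cambridge University Press, 2015.
9. Romain Bourneuf, Antonin Kiladjian and Stéphan Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.
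10. Tsun-Ming Cheung, Hamed Hatami, Pooya Hatami and Kaave Hosseini. Online learning and disambiguations of partial concept classes. arXiv:2303.17578, 2023.
11. Antoine Cuvelier and Rémi Morvan. A dichotomy theorem for homomorphism problems on automatic structures. arXiv:2602.18238, 2026.
12. Sanjay Jain, Eric Martin and Frank Stephan. Robust learning of automatic classes of languages. *Journal of Computer and System Sciences*, 80(4), pp. 777–795, 2014. Conference version in *Algorithmic Learning Theory 2011*.
13. Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity* (LCC 1994), pp. 367–392.
14. David Mestel. Widths of regular and context-free languages. arXiv:1709.08696, 2017.
15. Keith R. Milliken. A Ramsey theorem for trees. *Journal of Combinatorial Theory, Series A*, 26(3), pp. 215–237, 1979.
16. Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
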